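# Second-Order Error Bounds in Distributed Testing of Nonnegative Gaussian Correlations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two parties hold the two coordinates of i.i.d. standard bivariate normal samples whose correlation is one of two known values in [0,1). One party sends a fixed-length message and the other decides. When the number of samples is unrestricted, we find the least message length $k$ that attains a given pair of error probabilities, bounded away from one, up to an additive $O(k^{1/3}\log k)$. For $n$ samples, a fixed positive rate and a fixed type-I error $\epsilon$, we prove that the type-II error is at least $\exp(-nE-\sqrt{nV}\,\Phi^{-1}(\epsilon)-o(\sqrt n))$, with explicit $E$ and $V$. The exponent $E$ is exact. The second-order term is exact when one correlation is zero. In the other cases it is approached if the deciding party may first report its sample energy with a bounded number of bits, a relaxation under which the bound still holds. The proofs represent the score of the correlation by a backward martingale whose quadratic variation is controlled by the message length.**

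## I. Introduction

Alice and Bob hold the two coordinates of i.i.d. standard bivariate normal samples. After one message from Alice, Bob must decide whether the correlation is $\rho_0$ or $\rho_1$. We ask how the two error probabilities depend on the message length, to a finer accuracy than an error exponent provides.

Achievable exponents were given by Ahlswede and Csiszár [1], Han [2], Shimokawa, Han and Amari [3], and Kochman and Wang [4]; see [5] for trade-offs between the two exponents. The converse bounds of Rahman and Wagner [6] and of Hadar, Liu, Polyanskiy and Shayevitz [7] were followed by those of Kochman [8] and of Wen and Gohari [9]. For finite alphabets, Wu and Watanabe [10] found the exponent when the null is a product law. They also prove a general upper bound, credited there to concurrent work, in which Han's exponent is maximized subject to $I(U;X|Y)\le R$. Kochman and Wang [11] studied the Gaussian problem with unlimited samples and determined the exponent per bit in some special cases; related estimation schemes appear in [12], [13]. Beyond first order, Liu, van Handel and Verdú [14] proved a converse with an $O(\sqrt n)$ term for testing against independence, and Watanabe [15] analyzed the second-order term at zero rate.

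We sharpen the main theorem of [7] in two ways, for all distinct $\rho_0,\rho_1\in[0,1)$. Theorem 1 replaces it by a dimension-free bound on both error probabilities, which is tight beyond second order when samples are plentiful. Theorem 3 gives a second-order converse at every positive rate, with an exact first-order term.

The idea is to fix one message and follow Bob's acceptance probability as the correlation varies. We bound its speed using two Brownian interpolations, one running forward in time and one backward. They form a continuous-time analogue of the auxiliary variables, built from past and future samples, in [9], [10]. The forward interpolation uses Föllmer's drift (see [16]), and the two are linked by Price's formula [17]. Our codes are of the quantize-and-bin type of [3], [4], [11], tuned to second order.

Formally, Alice observes $X\in\mathbb R^n$ and Bob observes $Y\in\mathbb R^n$. The coordinate pairs are i.i.d. standard normal, with correlation $\rho_0$ under $P$ and $\rho_1$ under $Q$. Logarithms are natural, and a message of length $k$ takes at most $e^k$ values. Shared randomness is allowed. Bob *accepts* if he declares $\rho_0$. Let $\gamma^*(n,R,\epsilon)$ be the infimum of $Q(\text{accept})$ over messages of length $nR$ and decisions with $P(\text{reject})\le\epsilon$. The Stein exponent is

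$$s(R)=\inf_{\epsilon>0}\limsup_{n\to\infty}-\frac1n\log\gamma^*(n,R,\epsilon).$$

We also consider a relaxation. Put $S(x)=(\|x\|^2-n)/\sqrt n$. In an *$L$-level energy report*, the real line is partitioned into $L$ intervals, and Bob tells Alice which one contains $S(Y)$ before she encodes. The resulting optimum is $\gamma_L^*$, so $\gamma_1^*=\gamma^*$.

The bound of [7], stated there for messages $W$ with $H(W)\le nR$, is

$$s(R)\le\frac{R}{\left(\frac{1-\min\{\rho_0,\rho_1\}}{\rho_1-\rho_0}\right)^2-1}.\tag{1}$$

## II. Main Results

Throughout, $\rho_0\ne\rho_1$ lie in $[0,1)$. Let $\rho_-<\rho_+$ be the same two numbers in increasing order, and put $\tau_j=\operatorname{artanh}\rho_j$ and $\Delta=\tau_+-\tau_-$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

**Theorem 1.** *Fix $\bar\epsilon<1$. There are $C,\zeta_0$, depending only on $\rho_0,\rho_1,\bar\epsilon$, with the following property. Let $\epsilon_\pm=\bar\Phi(z_\pm)\in(0,\bar\epsilon]$ be the error probabilities allowed under $\rho_\pm$, and suppose that*

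$$\zeta=\frac{z_-\cosh\Delta+z_+}{\sinh\Delta}\ge\zeta_0.\tag{2}$$

*For every $n$, any scheme with these errors has message length*

$$k\ge\tfrac12\zeta^2-C\zeta^{2/3}\log\zeta.$$

*For every $n\ge\zeta^8$, some scheme with these errors has $k\le\frac12\zeta^2+C\log\zeta$.*

To this accuracy, only $\tanh\Delta=|\rho_1-\rho_0|/(1-\rho_0\rho_1)$ matters: separating $\rho_-$ from $\rho_+$ costs as much as separating $0$ from $\tanh\Delta$. The common-randomness shift of [6], [7] yields $|\rho_1-\rho_0|/(1-\rho_-)$ instead, which is larger whenever $\rho_->0$.

Solving (2) for one of $z_\pm$ gives the following.

**Corollary 2.** *Fix $\epsilon\in(0,1)$ and let $k\to\infty$. For $n\ge16k^4$,*

$$\log\frac1{\gamma^*(n,k/n,\epsilon)}=O(k^{1/3}\log k)+\begin{cases}k\sinh^2\Delta+\sqrt{2k}\,\sinh\Delta\cosh\Delta\;\Phi^{-1}(\epsilon),&\rho_1>\rho_0,\\[4pt] k\tanh^2\Delta+\sqrt{2k}\,\dfrac{\tanh\Delta}{\cosh\Delta}\,\Phi^{-1}(\epsilon),&\rho_1<\rho_0.\end{cases}$$

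*The inequality "$\le$" holds uniformly over all $n$.*

We turn to a fixed rate $R>0$. For $a\in(0,1)$ put

$$d=1-a^2,\quad v=1-a^2\rho_0^2,\quad a_1=\sqrt{1/d-1},\quad a_2=\sqrt{1/v-1},\quad m=\sqrt{a_1^2-a_2^2}.$$

Define $\theta_0,\theta_1\ge0$ by $\sinh2\theta_j=\sqrt{dv}\,\sinh2\tau_j$. Let $D=\theta_0-\theta_1$ and $\Lambda=\cosh^2\theta_1/(v\cosh^2\tau_1)$, and set

$$\psi_1=\tfrac12(1-\Lambda^{-1})\sinh^2\tau_1,\quad\psi_2=\tfrac12(1-\Lambda)\cosh^2\tau_1,\quad\psi_0=\tfrac12\log\Lambda+\psi_1+\psi_2.$$

Let $\chi=\mathbf 1\{\rho_1<\rho_0\}$, and choose $a$ so that

$$R=\tfrac12\log(v/d)+\chi E,\qquad\text{where}\quad E=\tfrac12m^2\sinh^2D+\psi_0.\tag{3}$$

A solution exists by continuity, because $E\to0$ as $a\to0$ and $E$ stays bounded as $a\to1$. Finally, put

$$c_0=m\sinh D\cosh D,\quad c_1=\psi_1+\tfrac12a_1^2\sinh^2D,\quad c_2=\psi_2-\tfrac12a_2^2\sinh^2D,$$

$$V=\frac{c_0^2+2c_1^2+2c_2^2+4\rho_0^2c_1c_2+4a\rho_0\sqrt{1-\rho_0^2}\,c_0c_2}{(\cosh D)^{4\chi}}.$$

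**Theorem 3.** *Fix $R>0$ and $\epsilon\in(0,1)$.*

*(a) For every fixed $L\ge1$,*

$$\log\frac1{\gamma_L^*(n,R,\epsilon)}\le nE+\sqrt{nV}\,\Phi^{-1}(\epsilon)+o(\sqrt n).$$

*(b) With no report, $\log(1/\gamma^*(n,R,\epsilon))\ge nE-O(\sqrt n)$.*

*(c) For every $\eta>0$ there is an $L$ such that, for all large $n$,*

$$\log\frac1{\gamma_L^*(n,R,\epsilon)}\ge nE+\sqrt{nV}\,\Phi^{-1}(\epsilon)-\eta\sqrt n.$$

*If $\rho_0\rho_1=0$, one can take $L=1$.*

In particular, $\log(1/\gamma^*)=nE-\Theta(\sqrt n)$ for $\epsilon<1/2$. When $\rho_0\rho_1>0$ and there is no report, we do not determine the exact coefficient of $\sqrt n$.

The quantity $E$ is Han's exponent for a Gaussian auxiliary $U$ that has correlation $a$ with $X$, and $\frac12\log(v/d)=I(U;X|Y)$. For $\rho_1>\rho_0$, the first-order term therefore has the form of the finite-alphabet bound in [10, Theorem 5].

**Corollary 4.** *Under either the length constraint or the entropy constraint of [7],*

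$$s(R)=E\le\begin{cases}R\sinh^2\Delta,&\rho_1>\rho_0,\\ R\tanh^2\Delta,&\rho_1<\rho_0,\end{cases}$$

*and these coefficients of $R$ cannot be reduced.*

The bound $R\sinh^2\Delta$ is (1) with $\min\{\rho_0,\rho_1\}$ replaced by $\rho_0\rho_1$. As an example, $\rho_0=0.8$, $\rho_1=0.4$ and $a^2=1/2$ give $R\approx0.222$, $E\approx0.068$ and $V\approx0.088$. At this rate, (1) gives $0.178$ and the bound of [6] gives $0.087$.

## III. Proof of Main Results

### A. The dimension-free bound

Let $\mu$ be the standard Gaussian measure on $\mathbb R^n$, and let $Z\sim\mu$. For $\tau\ge0$ write $\rho=\tanh\tau$, $\sigma=1/\cosh\tau$ and $T_\tau g(x)=\mathbb Eg(\rho x+\sigma Z)$. A *test* is a measurable function $g:\mathbb R^n\to[0,1]$, and $\mu(g)=\int g\,d\mu$.

Fix a set $A$ with $\mu(A)=e^{-\alpha}>0$. Let $\mathbb P^A,\mathbb E^A$ refer to a $\rho$-correlated pair conditioned on $X\in A$, and define

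$$p_g(\tau)=\mathbb E^Ag(Y),\qquad\imath(y)=-\log T_\tau\mathbf 1_A(y),\qquad\lambda_g=\log\frac{\mu(g)}{\mu(A)}\le\alpha.$$

Under $\mathbb P^A$, the vector $Y$ has $\mu$-density $h_\tau=T_\tau\mathbf 1_A/\mu(A)$. Hence

$$\mathbb E^A\big[g(Y)e^{\imath(Y)}\big]=e^{\lambda_g}.\tag{4}$$

The converse in Theorem 1 rests on the next lemma.

**Lemma 5.** *For every $C_0$ there are $C,\zeta_0$, independent of $n$, with the following property. Let $z_\pm\ge-C_0$ satisfy (2). If a test $g$ has $p_g(\tau_-)\le\bar\Phi(z_-)$ and $p_g(\tau_+)\ge\Phi(z_+)$, then $\alpha\ge\frac12\zeta^2-C\zeta^{2/3}\log\zeta$.*

Its proof needs three auxiliary results. The stochastic calculus we use can be found in [18].

**Lemma 6.** *Fix $\tau$ and $A$. Under $\mathbb P^A$, the pair $(X,Y)$ can be realized together with a continuous martingale $(\Xi_t)_{0\le t\le1}$, started at zero and with total quadratic variation $\Gamma$, such that for all tests $g$ and all $b\ge0$,*

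$$p_g'(\tau)=\mathbb E^A[g(Y)\,\Xi_1],\tag{5}$$

$$\mathbb E^A[\Gamma\mid Y]\le2\imath(Y),\qquad\mathbb P^A\big(\sqrt\Gamma>\sqrt{2\imath(Y)}+b\;\big|\;Y\big)\le e^{-b^2/8}.\tag{6}$$

*Moreover, $\mathbb E^A\Gamma\le2\alpha$.*

*Proof.* Let $B,M$ be independent standard Brownian motions in $\mathbb R^n$. Then so are $B'=\rho B+\sigma M$ and $N=\sigma B-\rho M$. Put $X=B_1$, $Y=B'_1$ and

$$X_s=X-\sigma(N_1-N_s)=\rho Y+\sigma N_s,\qquad Y_s=Y-\sigma M_s=\rho X+\sigma(M_1-M_s).$$

Before conditioning, $N_1-N_s$, $M_s$ and $(X_s,Y_s)$ are jointly Gaussian and uncorrelated, hence independent. Define

$$f_s(x)=\mathbb P(x+\sigma\sqrt{1-s}\,Z\in A),\qquad g_s(y)=\mathbb Eg(y+\sigma\sqrt s\,Z),$$

and let $u_s=\sigma\nabla\log f_s(X_s)$ and $\Gamma=\int_0^1\|u_s\|^2ds$.

*Forward time.* Use the filtration generated by the whole path of $B'$ and by $N$ up to time $s$. In it, $f_s(X_s)$ is the conditional probability of $\{X\in A\}$, and its differential is $f_s(X_s)\,u_s\cdot dN_s$. By Girsanov's theorem, $\tilde N_s=N_s-\int_0^su_r\,dr$ is a Brownian motion on $[0,1)$ under $\mathbb P^A$, and

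$$0\ge\log f_s(X_s)=-\imath(Y)+\int_0^su_r\cdot d\tilde N_r+\frac12\int_0^s\|u_r\|^2dr.$$

The Dambis–Dubins–Schwarz time change gives a scalar Brownian motion $\beta$, independent of $Y$, with $\beta_t+t/2\le\imath(Y)$ for all $t<\Gamma$. So $\Gamma$ is at most the first passage time of $\beta_t+t/2$ above $\imath(Y)$, whose conditional mean is $2\imath(Y)$. Also,

$$\mathbb P^A(\Gamma>t\mid Y)\le\bar\Phi\big((t/2-\imath(Y))/\sqrt t\big),$$

and the argument of $\bar\Phi$ is at least $b/2$ when $\sqrt t=\sqrt{2\imath(Y)}+b$. This proves (6). Jensen's inequality and (4) with $g=1$ give $\mathbb E^A\imath(Y)\le\alpha$, so $\mathbb E^A\Gamma\le2\alpha$.

*Backward time.* Let $\hat M_t=M_1-M_{1-t}$. Since $M$ is independent of $B$, the process $\hat M$ is a Brownian motion under $\mathbb P^A$ in the filtration generated by the whole path of $B$ and by $\hat M$ up to time $t$. Both $X_{1-t}$ and $Y_{1-t}$ are adapted to this filtration. Set

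$$\Xi_t=\int_0^tu_{1-r}\cdot d\hat M_r.$$

Its total quadratic variation is $\Gamma$. By Itô's formula, $g(Y)=T_\tau g(X)+\int_0^1\sigma\nabla g_{1-r}(Y_{1-r})\cdot d\hat M_r$. Therefore

$$\mathbb E^A[g(Y)\Xi_1]=\int_0^1\mathbb E^A[u_s\cdot\sigma\nabla g_s(Y_s)]\,ds.$$

Price's formula states that $\partial_\rho\mathbb E[f(X)g(Y)]=\mathbb E[\nabla f(X)\cdot\nabla g(Y)]$ for smooth bounded $f,g$ with bounded derivatives. Condition the right side on $(X_s,Y_s)$, and approximate $\mathbf 1_A$ and $g$ boundedly and almost everywhere by such functions. Since $d\rho/d\tau=\sigma^2$, we obtain, for every $s\in(0,1)$,

$$p_g'(\tau)=\frac{\sigma^2}{\mu(A)}\mathbb E[\nabla f_s(X_s)\cdot\nabla g_s(Y_s)]=\mathbb E^A[u_s\cdot\sigma\nabla g_s(Y_s)].\tag{7}$$

Integrating over $s$ gives (5). If $g$ is $C^1$ with bounded gradient, (7) also holds at $s=0$. □

We will use the following standard *completion* of a continuous vector martingale $\mathcal M$ started at zero. Given a deterministic positive definite matrix $\Sigma$, stop $\mathcal M$ when $\Sigma-\langle\mathcal M\rangle_t$ first becomes singular, or at time 1. Then add $(\Sigma-\langle\mathcal M\rangle)^{1/2}G'$, where $G'$ is an independent standard Gaussian vector. The result is exactly $\mathcal N(0,\Sigma)$, because $\exp(i\xi\cdot\mathcal M+\frac12\xi^{\mathsf T}\langle\mathcal M\rangle\xi)$ is a bounded martingale up to the stopping time. The added term is uncorrelated with $g(Y)$.

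**Lemma 7.** *Let $g$ be a test with $0<\mu(g)<1$, and let $r\ge\max\{\lambda_g,1\}$.*

*(a) The function $\tau\mapsto\operatorname{arsinh}\sqrt{r^{-1}\log(1/p_g(\tau))}$ is 1-Lipschitz.*

*(b) For every $b\ge0$,*
$$|p_g'|\le(\sqrt{2r}+2b)\,\varphi(\Phi^{-1}(p_g))+2\sqrt\alpha\,e^{-b^2/16}.$$

*(c) With $q=\mathbb E^A[(1-g)\mathbf 1\{\imath<r\}+g\mathbf 1\{\imath>r-1\}]$,*
$$|p_g'|\le4q\,\big(r+\alpha+1+\log(1/q)\big).$$

*Proof.* (a) Let $F=\log(1/p_g)$, and let $\mathbb E^g$ denote expectation under $g(Y)\,d\mathbb P^A/p_g$. For real $\xi$, we have $\mathbb E^g\exp(\xi\Xi_1-\xi^2\Gamma/2)\le e^F$. Jensen's inequality and optimization over $\xi$ give $|\mathbb E^g\Xi_1|\le\sqrt{2F\,\mathbb E^g\Gamma}$. By (6), (4) and Jensen's inequality, $\mathbb E^g\Gamma\le2\mathbb E^g\imath\le2(F+\lambda_g)$. Thus

$$|p_g'|\le2p_g\sqrt{F(F+\lambda_g)}.\tag{8}$$

The derivative of $\operatorname{arsinh}\sqrt{F/r}$ in $F$ is $1/(2\sqrt{F(F+r)})$, and (a) follows.

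(b) By (4), $\mathbb E^A[g\mathbf 1\{\imath>r+b^2/2\}]\le e^{-b^2/2}$. Together with (6), this yields

$$\mathbb E^A\big[g\mathbf 1\{\sqrt\Gamma>\sqrt{2r}+2b\}\big]\le2e^{-b^2/8}.\tag{9}$$

Complete $\Xi$ to $(\sqrt{2r}+2b)G$, with $G$ standard normal. By Cauchy–Schwarz and (9), this changes $\mathbb E^A[g\Xi_1]$ by at most $(2e^{-b^2/8}\cdot2\alpha)^{1/2}$. The Neyman–Pearson lemma gives $|\mathbb E^A[gG]|\le\varphi(\Phi^{-1}(p_g))$.

(c) Freeze $\imath$ at the given $\tau$. Let $J:\mathbb R\to[0,1]$ be $C^1$, equal to 1 below $r-1$ and to 0 above $r$, with $|J'|\le2$. Put $j=J\circ\imath$ and decompose

$$g=j-(1-g)j+g(1-j).$$

We have $\nabla\imath(Y)=-(\rho/\sigma)u_0$ and $u_0=\mathbb E^A[N_1\mid Y]$. Since $\mathbb E^A[e^{\xi\cdot N_1}\mid Y]\le e^{\imath+\|\xi\|^2/2}$, Jensen's inequality gives $\|u_0\|^2\le2\imath$. So $j$ has bounded gradient, and (7) at $s=0$ gives

$$|p_j'|\le4r\,\mathbb P^A(r-1<\imath<r)\le4rq.$$

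Each of the other two tests has mean at most $q\le1$. The function $x(\log(1/x)+\alpha+1)$ increases on $(0,1]$. By (8), each of their derivatives is therefore at most $2q(\log(1/q)+\alpha+1)$ in absolute value. □

The next lemma is where we use that the correlations have the same sign.

**Lemma 8.** *For a test $g$ and $\eta>0$, put $\tilde g=g\mathbf 1\{h_{\tau_-}>\eta\}$. Then $\mu(\tilde g)\le p_g(\tau_-)/\eta$, and $0\le p_g(\tau)-p_{\tilde g}(\tau)\le\eta$ for all $\tau\ge\tau_-$.*

*Proof.* The first claim follows from $p_g(\tau_-)=\int gh_{\tau_-}d\mu$. For the second, $h_{\tau_-}=\mathcal Kh_\tau$, where $\mathcal K$ is the Ornstein–Uhlenbeck operator with correlation $\rho_-/\rho\in[0,1]$ (the identity if $\rho=0$). This operator is positive semidefinite on $L^2(\mu)$, preserves nonnegativity and fixes constants. For $f=h_\tau\mathbf 1\{h_{\tau_-}\le\eta\}$ it follows that

$$\mu(f)^2\le\int f\,\mathcal Kf\,d\mu\le\int fh_{\tau_-}d\mu\le\eta\,\mu(f).$$

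Hence $\mathbb P^A(h_{\tau_-}(Y)\le\eta)=\mu(f)\le\eta$. □

*Proof of Lemma 5.* Put $w=\zeta^{1/3}$, $\delta=\zeta^{-4/3}\log\zeta$ and $\nu=\sqrt{\zeta^2-z_-^2}$. For large $\zeta$, both $\nu$ and $\max z_\pm$ are of order $\zeta$. Writing $z_-=\nu\sinh\vartheta$ and $\zeta=\nu\cosh\vartheta$ in (2) gives $z_+=\nu\sinh(\Delta-\vartheta)$. That is,

$$\operatorname{arsinh}(z_-/\nu)+\operatorname{arsinh}(z_+/\nu)=\Delta.\tag{10}$$

Suppose that $\alpha<\zeta^2/2-Cw^2\log\zeta$, with $C\ge1$. Define $2r=\nu^2-Cw^2\log\zeta$ and $\Psi(z)=\operatorname{arsinh}(z/\sqrt{2r})$. The derivative of the left side of (10) in $\log\nu$ is $-\sum_\pm z_\pm/\sqrt{\nu^2+z_\pm^2}$, which is negative and bounded away from zero. Thus

$$\Psi(z_-)+\Psi(z_+)\ge\Delta+cC\delta.\tag{11}$$

Here $c>0$ and the implied constants below do not depend on $C$, once $\zeta$ is large in terms of $C$.

Apply Lemma 8 with $\eta=e^{-w^2}$, and write $\tilde p=p_{\tilde g}$. Then

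$$\lambda_{\tilde g}\le\alpha-z_-^2/2+w^2+O(1)\le r-1-w^2.\tag{12}$$

Let $w_-=\min\{z_-,w\}$ and $w_+=\min\{z_+-1/w,w\}$. One of these equals $w$, so $-w_-<w_+$. We have $\tilde p(\tau_-)\le\Phi(-w_-)$ and $\tilde p(\tau_+)\ge\Phi(w_++1/w)-\eta\ge\Phi(w_+)$. Let $\tau''$ be the first time in $[\tau_-,\tau_+]$ at which $\tilde p=\Phi(w_+)$, and let $\tau'$ be the last earlier time at which $\tilde p=\Phi(-w_-)$. We bound the lengths of the three resulting intervals, using

$$\sqrt{2\log(1/\bar\Phi(z))}\ge z,\qquad\Psi\Big(\sqrt{2\log(\zeta^4/\bar\Phi(w))}\Big)\le\Psi(w)+O(\delta).\tag{13}$$

*First interval.* We have
$$\tau'-\tau_-\ge\Psi(z_-)-\Psi(w_-)-O(\delta).$$
This is trivial if $w_-=z_-$. Otherwise it follows from Lemma 7(a) and (13).

*Second interval.* On $[\tau',\tau'']$ we have $|\Phi^{-1}(\tilde p)|\le w$. Lemma 7(b) with $b=4w$ bounds the speed of $\Phi^{-1}(\tilde p)$ there by $\sqrt{2r}+9w$. Hence

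$$\tau''-\tau'\ge\frac{w_-+w_+}{\sqrt{2r}+9w}\ge\Psi(w_-)+\Psi(w_+)-O(\delta).$$

*Third interval.* We claim that
$$\tau_+-\tau''\ge\Psi(z_+)-\Psi(w_+)-O(\delta).$$
This is trivial if $w_+=z_+-1/w$. Otherwise $w_+=w$. Since $\bar\Phi(w+1/w)\le\bar\Phi(w)/e$, we then have $\tilde p(\tau_+)-\tilde p(\tau'')\ge\bar\Phi(w)/2$. So $\tilde p'(\tau)\ge\bar\Phi(w)/(2\Delta)$ at some $\tau\in[\tau'',\tau_+]$. As $r+\alpha=O(\zeta^2)$, Lemma 7(c) applied to $\tilde g$ forces $q\ge\zeta^{-3}\bar\Phi(w)$ at this $\tau$.

Let $g^*=(1-g)\mathbf 1\{\imath<r\}$, with $\imath$ frozen at this $\tau$. By Lemma 8, (4) and (12),

$$p_{g^*}(\tau)\ge q-2e^{-w^2}\ge\zeta^{-4}\bar\Phi(w).$$

Markov's inequality for $T_\tau\mathbf 1_A$ gives $\lambda_{g^*}\le r$. Also $p_{g^*}(\tau_+)\le\bar\Phi(z_+)$. Lemma 7(a) for $g^*$, together with (13), proves the claim.

Adding the three bounds gives $\Delta\ge\Psi(z_-)+\Psi(z_+)-O(\delta)$. For large $C$ this contradicts (11). □

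Both achievability proofs use the following code, with thresholds $\mathsf a,\mathsf b$ and tolerance $\mathsf t$. Draw $N_c$ independent uniform unit vectors $U_j$, and place each in one of $N_b$ bins, uniformly and independently. Alice selects the first $U_j$ with $U_j\cdot X\in[\mathsf a,\mathsf a+\mathsf t]$ and sends its bin. Bob declares $\rho_+$ if and only if that bin contains a vector with $U_j\cdot Y\ge\mathsf b$. If Alice finds no vector, she sends a special symbol and Bob rejects.

An *impostor* is a vector in the transmitted bin, other than Alice's, that passes Bob's threshold. By the union bound, one exists with probability at most $(N_c/N_b)\,\mathbb P(U_1\cdot Y\ge\mathsf b)$. Recall that $U_1\cdot x/\|x\|$ has density $\Theta(\sqrt n)(1-t^2)^{(n-3)/2}$ on $(-1,1)$.

*Proof of Theorem 1.* *Converse.* Condition the two error probabilities on $X$ and on the shared and encoder randomness, whose joint law is the same under both hypotheses. By Markov's inequality, the following holds with probability at least $1-\zeta^{-2}-(1+3\zeta^{-2})^{-1}\ge\zeta^{-2}$: the conditional error with the larger $z$ is at most $\zeta^2$ times its allowed value, and the other is at most $1+3\zeta^{-2}$ times its allowed value.

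So for some value of the randomness and some message, Bob's rule for declaring $\rho_+$ meets these relaxed bounds at every $x$ in a set $A$ with $\mu(A)\ge\zeta^{-2}e^{-k}$. Since $\max z_\pm$ is of order $\zeta$, the relaxation lowers each $z_\pm$ by $O(\zeta^{-1}\log\zeta)$, and lowers $\zeta^2$ by $O(\log\zeta)$. Lemma 5 now gives the lower bound on $k$.

*Achievability.* Put $z'_\pm=z_\pm+1/\zeta$. By (10) there are $\nu,\vartheta$ such that

$$z'_-=\nu\sinh(\vartheta-\tau_-),\qquad z'_+=\nu\sinh(\tau_+-\vartheta),\qquad\nu^2+z_-^2=\zeta^2+O(1).$$

Take $\mathsf a=\nu\cosh\vartheta$, $\mathsf b=\nu\sinh\vartheta$, $\mathsf t=\zeta^{-2}$, $N_c=\lceil\zeta^6e^{\mathsf a^2/2}\rceil$ and $N_b=\lceil\zeta^2N_c\bar\Phi(\mathsf b)/\epsilon_-\rceil$. Note that $\mathsf a=O(\zeta)$ and $\mathsf b\ge-O(1)$.

For $n\ge\zeta^8$ we have $|\|X\|^2/n-1|\le\zeta^{-2}$, except with probability $2e^{-\zeta^4/8}$. For such $X$, each $U_j$ is suitable with probability at least $c\zeta^{-2}e^{-\mathsf a^2/2}$. Encoding therefore fails with probability $e^{-\Omega(\zeta^4)}$, which is negligible against $\epsilon_\pm/\zeta$.

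Apart from this failure, the error under $\rho_+$ is at most $\bar\Phi(\mathsf a\sinh\tau_+-\mathsf b\cosh\tau_+)=\bar\Phi(z'_+)$. Under $\rho_-$ it is at most $\bar\Phi(z'_--O(\zeta^{-2}))+\zeta^{-2}\epsilon_-$, where the last term accounts for impostors. Since $\bar\Phi(z_\pm+1/(2\zeta))\le(1-c/\zeta)\epsilon_\pm$, both constraints hold. Finally,

$$\log(N_b+1)\le\tfrac12(\mathsf a^2-\mathsf b^2+z_-^2)+O(\log\zeta)=\tfrac12\zeta^2+O(\log\zeta).\qquad\square$$

### B. Positive rates

We apply the lemmas above to the rescaled vectors $\bar x=x/\sqrt d$ and $\bar y=y/\sqrt v$. The definitions in Section II give

$$\tanh\theta_0=\rho_0\sqrt{d/v},\qquad a_1=m\cosh\theta_0,\qquad a_2=m\sinh\theta_0.$$

Let $\mathsf P_\theta(\cdot|x)$ be the law of $Y$ when $\bar Y=\bar x\tanh\theta+Z/\cosh\theta$. Then $\mathsf P_{\theta_0}=P_{Y|X}$. The log-densities of $\mathsf P_{\theta_1}$ and $Q_{Y|X}$ have the same coefficient of $x\cdot y$, and comparing the remaining terms gives

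$$\log\frac{d\mathsf P_{\theta_1}(\cdot|x)}{dQ_{Y|X=x}}(y)=n\psi_0+\sqrt n\,\big(\psi_1S(x)+\psi_2S(y)\big).\tag{14}$$

Write $\bar p_g,\bar\alpha,\bar\lambda_g$ for $p_g,\alpha,\lambda_g$ in the rescaled coordinates. With $\mu_c=\mathcal N(0,cI_n)$, this means that $\bar\lambda_g=\log(\mu_v(g)/\mu_d(A))$, and that $\bar p_g(\theta)$ is the $\mu_d$-average of $\mathsf P_\theta(g|x)$ over $A$. We have

$$\log\frac{d\mu}{d\mu_c}(x)=\frac n2\log c+\frac12\Big(\frac1c-1\Big)\|x\|^2.\tag{15}$$

Let $(G,S_1,S_2)$ be centered Gaussian with variances $1,2,2$ and

$$\mathbb E[GS_1]=0,\qquad\mathbb E[GS_2]=2a\rho_0\sqrt{1-\rho_0^2},\qquad\mathbb E[S_1S_2]=2\rho_0^2.$$

Put $\mathcal L=c_0G+c_1S_1+c_2S_2$. For real $\ell$, put $\ell'=\ell(1+\chi\sinh^2D)$, so that

$$\mathbb P(\mathcal L\ge\ell')=\bar\Phi(\ell/\sqrt V).\tag{16}$$

Also define

$$\omega=-\operatorname{sgn}D,\qquad\varsigma=\sqrt{2(1-\rho_0^4)},\qquad\kappa=\omega\,\mathbb E[GS_2]/\varsigma,\qquad\bar\kappa=\sqrt{1-\kappa^2}.$$

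Since $\kappa^2=2a^2\rho_0^2/(1+\rho_0^2)<1$ and $c_0\ne0$, we have $\bar\kappa>0$ and $V>0$.

We need a version of Lemma 7(b) that is conditional on Bob's energy.

**Lemma 9.** *Fix $t_1,t_2,z\in\mathbb R$, $H>0$, and an interval $I$ of length $\delta\in(0,1]$ centered at $t_2$. Put*
$$t=(t_2-\rho_0^2t_1)/\varsigma,\qquad\pi(h)=\mathbb P\big(|G+\kappa h-t|\le\delta/(2\varsigma)\big).$$
*Let sets $A=A_n$ and tests $g=g_n\le\mathbf 1\{S(y)\in I\}$ satisfy*
$$\sup_{x\in A}|S(x)-t_1|\to0,\qquad\bar\alpha=O(n),\qquad\bar\lambda_g\le nm^2/2+o(n).$$
*Write $p(h)=\bar p_g(\theta_0+\omega h/(m\sqrt n))$. If $p(0)\ge\pi(0)\bar\Phi(z)$, then for large $n$,*
$$p(H)\ge\pi(H)\,\bar\Phi(z+\bar\kappa H+C\delta H),$$
*where $C$ depends only on $\rho_0$ and on a lower bound for $z$.*

*Proof.* Use the construction of Lemma 6 for $(\bar X,\bar Y)$ at parameter $\theta_0+\omega h/(m\sqrt n)$. Error terms below are uniform in $h\in[0,H]$, and random ones are understood in $\mathbb P^A$-probability. We have $\|\bar X\|^2=n/d+O(\sqrt n)$, $\rho\to\rho_0\sqrt{d/v}$ and $\sigma\to\sqrt{(1-\rho_0^2)/v}=m/a_1$. Define the martingales

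$$\tilde\Xi=\frac{\omega\,\Xi}{m\sqrt n},\qquad\Theta=\frac{2\sigma v}{\varsigma\sqrt n}\int_0^{\,\cdot}Y_{1-r}\cdot d\hat M_r.$$

By (5), $p'(h)=\mathbb E^A[g\tilde\Xi_1]$. By Itô's formula, $\Theta_1=v(\|\bar Y\|^2-\rho^2\|\bar X\|^2-\sigma^2n)/(\varsigma\sqrt n)$. Expanding around $\theta_0$ gives

$$S(Y)=\rho_0^2t_1+\varsigma(\Theta_1+\kappa h)+o(1),\tag{17}$$

with an error that is uniform over $A$. Since $\int_0^1\|Y_s\|^2ds=n(\rho^2/d+\sigma^2/2)+o(n)$, we have $\langle\Theta\rangle_1=1+o(1)$.

The bracket of $\tilde\Xi$ and $\Theta$ is computed in forward time, where $Y_s$ is also adapted:

$$\int_0^1u_s\cdot Y_s\,ds=\int_0^1Y_s\cdot dN_s-\int_0^1Y_s\cdot d\tilde N_s.$$

The last integral has second moment $O(n)$. Summation by parts in the Riemann sums of the other integral gives

$$\int_0^1Y_s\cdot dN_s=\rho\sigma\|\bar X\|^2-\rho^2\bar X\cdot M_1+\sigma^2\!\int_0^1B_s\cdot dM_s-\frac{\rho\sigma}2\big(\|M_1\|^2+n\big).$$

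Under $\mathbb P^A$, $M$ is independent of $B$ and $\mathbb E^A\|B_s\|^2=O(n)$. So the right side is $\rho\sigma a_1^2n+O(\sqrt n)$, and $\langle\tilde\Xi,\Theta\rangle_1=\kappa+o(1)$.

Put $\Xi^\perp=\tilde\Xi-\kappa\Theta$. The terminal bracket matrix of $(\Xi^\perp,\Theta)$ is

$$\operatorname{diag}\big(\Gamma/(nm^2)-\kappa^2,\;1\big)+o(1).$$

Let $\Sigma_n=\operatorname{diag}(\bar\kappa^2+\eta_n,1+\eta_n)$, and let $\mathcal E$ be the event that $\Sigma_n$ minus this bracket matrix is positive definite. By (9) with $b=n^{1/4}$, we can choose $\eta_n\downarrow0$ so that $\mathbb E^A[g\mathbf 1_{\mathcal E^c}]\to0$.

Complete $(\Xi^\perp,\Theta)$ to $(G_1,G_2)\sim\mathcal N(0,\Sigma_n)$. No early stopping occurs on $\mathcal E$, and $\mathbb E^A\langle\Xi^\perp\rangle_1=O(1)$. Hence

$$\mathbb E^A[g\Xi_1^\perp]=\mathbb E^A[gG_1]+o(1),\qquad(G_2-\Theta_1)\mathbf 1_{\mathcal E}=o(1).$$

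By (17), all but $o(1)$ of the mean of $g$ comes from the event $\{|G_2+\kappa h-t|\le\delta/(2\varsigma)\}$. This event has probability $\pi(h)+o(1)$ and is independent of $G_1$. Put $f=p/\pi$. Applying the Neyman–Pearson lemma within this event gives, whenever $f<1$,

$$|\mathbb E^A[g\Xi_1^\perp]|\le\bar\kappa\,\pi\,\varphi(\Phi^{-1}(f))+o(1).$$

By (17) again, $\mathbb E^A[g\Theta_1]=(t-\kappa h+O(\delta))p+o(1)$. Also $\pi'/\pi=\kappa(t-\kappa h)+O(\delta)$. Altogether,

$$f'\ge-\bar\kappa\,\varphi(\Phi^{-1}(f))-O(\delta)f-o(1).$$

The ratio $\bar\Phi/\varphi$ is bounded on $[z,\infty)$. So for a suitable $C$ and large $n$, wherever $f$ meets the curve $h\mapsto\bar\Phi(z+\bar\kappa h+C\delta h)$, its derivative is strictly larger than that of the curve. Thus $f$ never falls below the curve. □

*Proof of Theorem 3(a).* Suppose that, along a subsequence, $Q(\text{accept})\le\gamma_n:=e^{-nE-\ell\sqrt n}$. By (16), it suffices to show that $\limsup P(\text{accept})\le\mathbb P(\mathcal L\ge\ell')$.

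Define $z(t_1,t_2)$ by $\bar\Phi(z(t_1,t_2))=\mathbb P(\mathcal L\ge\ell'\mid S_1=t_1,S_2=t_2)$. With $t$ as in Lemma 9, this says that

$$|c_0|\big(\bar\kappa\,z(t_1,t_2)-\kappa t\big)+c_1t_1+c_2t_2=\ell'.\tag{18}$$

Fix $K>0$ and $\eta\in(0,1)$, and cut $[-K,K]$ into intervals of length $\delta$. Consider one such interval $I$, with center $t_2$, that lies inside a single report cell. Given $X=x$ and the shared and encoder randomness, this report determines a message. Let $g$ be Bob's acceptance rule for that message, multiplied by $\mathbf 1\{S(y)\in I\}$. Call the outcome *exceptional* if $|S(x)|\le K$ and

$$Q(g|x)\le n\gamma_n,\qquad P(g|x)\ge\mathbb P\big(S_2\in I\mid S_1=S(x)\big)\,\bar\Phi\big(z(S(x),t_2)-2\eta\big).\tag{19}$$

We claim that, for all sufficiently small $\delta$, the probability of an exceptional outcome tends to zero.

The claim implies the result. The first condition in (19) fails with probability at most $1/n$, by Markov's inequality. The intervals that meet more than one report cell have total probability $O(L\delta)+o(1)$. Summing over $I$ and letting $n\to\infty$ and then $\delta\to0$ yields

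$$\limsup P(\text{accept})\le\mathbb E\,\bar\Phi\big(z(S_1,S_2)-2\eta\big)+2\,\mathbb P(|S_1|>K).$$

Now let $\eta\to0$ and $K\to\infty$.

Suppose that the claim fails for some $I$. Along a subsequence, fix the randomness, the message, and an interval of length $1/n$ for $S(x)$. This gives a single test $g$ and a set $A$ with $\log(1/\mu(A))\le nR+O(\log n)$, on which (19) holds and $S(x)\to t_1$ uniformly, for some $|t_1|\le K$.

If $\chi=1$, replace $g$ by the test of Lemma 8 with threshold $1/n$, in the original coordinates. Then $\mu(g)\le n^2\gamma_n$. On at least half of $A$, the value $P(g|x)$ drops by at most $2/n$, and we keep only that part of $A$. For either value of $\chi$, (3) and (15) give $\bar\alpha=O(n)$ and

$$\bar\lambda_g\le r:=\tfrac12nm^2+\sqrt n\,\big(\tfrac12a_1^2t_1-\tfrac12a_2^2t_2-\chi\ell+O(\delta)\big).\tag{20}$$

In the rest of this proof, implied constants do not depend on $\delta$. Apply Lemma 9 with $z=z(t_1,t_2)-\eta$ and $H=\delta^{-1/2}$. It gives

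$$2\log\frac1{p(H)}\le(t-\kappa H)^2+(z+\bar\kappa H)^2+O(\log H).$$

Consequently $\sqrt{2\log(1/p(H))}\le H+y$, where $y=\bar\kappa z-\kappa t+O(H^{-1}\log H)$.

The remaining distance to $\theta_1$ is $|D|-H/(m\sqrt n)$. By Lemma 7(a),

$$\log\frac1{\bar p_g(\theta_1)}\le r\sinh^2\Big(|D|+\frac{y+o(1)}{m\sqrt n}\Big)=r\sinh^2D+\sqrt n\,\big(|c_0|y+o(1)\big).$$

On the other hand, (14) and the first condition in (19) give

$$\log\frac1{\bar p_g(\theta_1)}\ge\tfrac12nm^2\sinh^2D+\sqrt n\,\big(\ell-\psi_1t_1-\psi_2t_2-O(\delta)\big).$$

Compare the coefficients of $\sqrt n$, using (20) and then (18):

$$\ell'\le c_1t_1+c_2t_2+|c_0|y+O(\delta)=\ell'-|c_0|\bar\kappa\eta+O(H^{-1}\log H).$$

This is false for small $\delta$, which proves the claim. □

*Proof of Theorem 3(b) and (c).* Fix $\ell$ and $K$, and cut $[-K,K]$ into intervals of length $\delta$. Bob rejects if $S(X)$ or $S(Y)$ falls outside $[-K,K]$. Otherwise let $t_1,t_2$ be the centers of their intervals. Bob reports $t_2$, and Alice appends $t_1$, or an overflow symbol, to her message.

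For each cell $(t_1,t_2)$, the parties run the code of Section III-A on $(\bar X,\bar Y)$ with

$$\mathsf a=a_1\sqrt n+\xi,\qquad\mathsf b=a_2\sqrt n+\xi',\qquad\mathsf t=1/n,\qquad N_b=\lfloor e^{nR}/n\rfloor.$$

With $C=2+|\psi_1|+|\psi_2|+a_1^2+a_2^2$, the constants $\xi,\xi'$ are required to satisfy

$$m\sinh D\,(\xi'\cosh\theta_1-\xi\sinh\theta_1)+\psi_1t_1+\psi_2t_2\ge\ell+C\delta,\tag{21}$$

$$a_1\xi-a_2\xi'-\tfrac12a_1^2t_1+\tfrac12a_2^2t_2\le-\chi\ell-C\delta.\tag{22}$$

The spherical density gives

$$-\log\mathbb P\big(U_1\cdot\bar x\in[\mathsf a,\mathsf a+\mathsf t]\big)=\tfrac n2\log\tfrac1d+\sqrt n\,\big(a_1\xi-\tfrac12a_1^2S(x)\big)+O(\log n),$$

$$-\log\mathbb P(U_1\cdot\bar y\ge\mathsf b)\ge\tfrac n2\log\tfrac1v+\sqrt n\,\big(a_2\xi'-\tfrac12a_2^2S(y)\big)-O(\log n).$$

The second estimate is trivial if $\rho_0=0$. Take $N_c=\lceil n/q\rceil$, where $q$ is the infimum of the first probability over the cell. Encoding then fails with probability at most $e^{-n}$. By (3) and (22), the probability of falling in the cell and having an impostor is at most

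$$\exp\big(-\chi(nE+\ell\sqrt n)-\delta\sqrt n\big).$$

An impostor causes acceptance if $\chi=1$ and rejection if $\chi=0$, so this is small enough in both cases.

Apart from impostors, acceptance requires $\operatorname{sgn}(D)(U\cdot\bar Y-\mathsf b)\ge0$, where $U$ is the vector that Alice selects for this cell. Given $x$ and the codebook, the probability of this event under $\mathsf P_{\theta_1}$ is at most

$$\exp\Big(-\tfrac12\big(\sqrt n\,m\sinh D+\xi'\cosh\theta_1-\xi\sinh\theta_1+O(1/n)\big)^2\Big).$$

By (14) and (21), its contribution to $Q(\text{accept})$ within the cell is at most $\exp(-nE-(\ell+\delta)\sqrt n)$. There are finitely many cells, so $Q(\text{accept})\le e^{-nE-\ell\sqrt n}$ for large $n$.

Under $P$, write $Y=\rho_0X+\sqrt{1-\rho_0^2}\,Z$. Then

$$S(Y)=\rho_0^2S(X)+2\rho_0\sqrt{1-\rho_0^2}\;X\cdot Z/\sqrt n+(1-\rho_0^2)S(Z).$$

Since $U\cdot X/\sqrt n\to a$, the triple $(U\cdot Z,S(X),S(Y))$ has the limit law of $(G,S_1,S_2)$ on each cell. In the limit, Bob accepts when $c_0G\ge c_0y$, where $y=\xi'\cosh\theta_0-\xi\sinh\theta_0$. The addition formulas give

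$$m\sinh D\,(\xi'\cosh\theta_1-\xi\sinh\theta_1)=c_0y+(a_1\xi-a_2\xi')\sinh^2D.\tag{23}$$

The linear map $(\xi,\xi')\mapsto(y,a_1\xi-a_2\xi')$ is invertible.

For (c), impose equality in (21) and (22). By (23), $c_0y=\ell'-c_1t_1-c_2t_2+O(\delta)$. As $\delta\to0$ and $K\to\infty$, the limiting acceptance probability tends to (16). This exceeds $1-\epsilon$ whenever $\ell<\sqrt V\Phi^{-1}(\epsilon)$.

If $\rho_0=0$, then $a_2=0$, and (22) determines $\xi$ from $t_1$ alone. If $\rho_1=0$, then $\theta_1=\psi_1=0$, $m\sinh D=a_2$ and $\psi_2=-a_2^2/2$, so the sum of the two equations does the same. In both cases Alice does not need the report.

For (b), use one cell, with $\delta=2K$, so that there is nothing to report. Choose $K$ and $y$ so that the limiting acceptance probability exceeds $1-\epsilon$, and set $a_1\xi-a_2\xi'=-C\delta$. Then (21) and (22) hold for every sufficiently negative $\ell$. □

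*Proof of Corollary 4.* Under the length constraint, Theorem 3 gives $s(R)=E$, and Corollary 2 with $k=nR$ gives the linear bounds. In particular, all solutions of (3) give the same $E$. By compactness, $E$ is then continuous in $R>0$.

As $a\to0$, we have $|D|\to\Delta$ and $\log(v/d)\sim m^2$. Also $\Lambda=1+O(a^2)$, so $\psi_0=O(a^4)$. By (3), $E/R$ tends to the stated coefficient.

Now suppose only that $H(W)\le nR$, and let $\epsilon<\eta<1$. At most $e^{nR/(1-\eta)}$ messages have probability at least $e^{-nR/(1-\eta)}$. By Markov's inequality, their total probability is at least $\eta$. Merge all other messages into one, on which Bob rejects. The type-II error does not increase, and the type-I error is at most $1-\eta+\epsilon<1$. Apply Theorem 3(a) and let $\eta\to0$. □

*Remark 10.* The codes do not need shared randomness. Apply the two Markov inequalities from the converse of Theorem 1 to the random codebook, with $n$ in place of $\zeta^2$ for Theorem 3. This gives a fixed codebook whose loss is absorbed in the stated remainders.
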